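# Learning in structured MDPs without convexity: An approximation scheme for buffer and server allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a production line of $K$ stations with random processing times and blocking, in which a budget must be spent on buffer places and servers so as to maximize throughput. This classical problem has a large literature of heuristics and exponential-time methods. We allow general, unknown processing time distributions and assume no convexity. We show instead that the long-run performance of a design is certified, up to a small error, by a deterministic vector that can be checked locally.

Our main contribution is an efficient polynomial-time approximation scheme for lines with bounded variability and a bounded number of servers per station. It respects the budget exactly, runs in time nearly linear in $K$, and needs $O(\log K)$ samples per station. To our knowledge, no approximation scheme was known even for exponential processing times. We also prove that buffer allocation is strongly NP-hard, even with unit prices, which rules out a fully polynomial scheme unless P = NP. Finally, we learn a buffer allocation online with regret whose $\sqrt T$ term depends only logarithmically on $K$.

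## 1 Introduction

Many operational systems are controlled by fixing a number of tokens: units of base stock, kanban cards, buffer places, or servers. Each choice induces a Markov process on a very large state space, and the manager wants the choice with the best long-run performance.

Agrawal and Jia [1] showed how to learn one such parameter, the base-stock level of a lost-sales system with lead time $L$. They combined convexity of the average cost with a sample-path bound on the effect of the starting state, and they proposed server allocation in queues as a further target. Once the queues interact, there are two obstacles. The design has many integer coordinates, and convexity is available only for special distributions.

The basic problem with both features is the design of a *production line*. Its single-server case, the *buffer allocation problem*, has been studied since the 1950s [10, 17]. A slow job at one station starves the stations after it and blocks those before it, so every buffer interacts with every other.

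The main insight in this paper is that the sample-path half of the argument in [1] can replace the convexity half. Under base-stock level $x$ and demands $d_t$, cumulative sales satisfy
$$Y_t=\min\{Y_{t-1}+d_t,\ Y_{t-L-1}+x\}.$$
This update is monotone and commutes with adding a constant. It therefore never increases the maximum distance between two trajectories, which explains why the starting state has a bounded effect. A production line has an update of the same kind that is also *local*. We show that a long block of such updates can be replaced by its expectation, with an error that does not grow with the length of the line. Optimizing the design then becomes a shortest path problem.

**Organization.** The next three subsections give the model, the results and related work. In §2 we prove the key structural lemmas. The algorithm is designed in §3 and analyzed in §4. We bound regret in §5, prove hardness in §6, and conclude in §7.

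### 1.1 Problem formulation

Jobs pass through stations $1,\dots,K$ in order, where $K\ge2$. The line starts empty and has an unlimited supply of jobs. Processing times are independent, with law $F_i$ at station $i$. A finished job moves on as soon as there is room, and until then it blocks its server.

A *design* $\sigma$ gives station $i$ a number $c_i\in\{1,\dots,c\}$ of parallel servers, and puts $b_i\in\{0,1,2,\dots\}$ waiting places between stations $i$ and $i+1$. Its cost is $\sum_i a_ic_i+\sum_i w_ib_i$, for given integer prices $a_i\ge0$ and $w_i\ge1$. Its *cycle time* is
$$\tau(\sigma)=\lim_{n\to\infty}\tfrac1n\,\mathbb E[\text{time of the $n$th departure from the line}],$$
and its throughput is $1/\tau(\sigma)$. Given a budget $B$ that covers the cheapest design, let $\tau^*$ be the least cycle time at cost at most $B$. *Buffer allocation* is the case $c=1$, $a_i=0$.

**Regret against the best allocation.** In the online problem, the manager must produce $T$ jobs without knowing the $F_i$. She repeatedly chooses an affordable design and a batch size, runs the batch through the empty line, and observes its processing times. We define
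$$\mathrm{Regret}(T)=\mathbb E[\text{total production time}]-T\tau^*.$$

### 1.2 Main results

Write $S_i$ for a variable with law $F_i$.

**Theorem 1.** *Choose the unit of time so that $\mathbb E S_i^3\le1$ for all $i$, and let $\epsilon,\delta\in(0,1)$. Algorithm 1 uses $\mathrm{poly}(1/\epsilon)\log(K/\delta)$ samples from each $F_i$ and*
$$2^{\mathrm{poly}(c/\epsilon)}\,K\log(K/\delta)$$
*arithmetic operations. With probability at least $1-\delta$, it returns a design of cost at most $B$ and cycle time at most $\tau^*+\epsilon$.*

*On the same event, it lists $O(1/\epsilon)$ designs such that every design $\sigma$ is matched by a listed one of no greater cost and of cycle time at most $\tau(\sigma)+\epsilon$. If the $F_i$ are given explicitly, the algorithm is deterministic.*

**Remark 1 (relative error).** Let $\mu=\max_i\mathbb ES_i$, so that $\tau^*\ge\mu/c$. If $\mathbb ES_i^3\le(\kappa\mu)^3$ for all $i$, then accuracy $\epsilon/(c\kappa)$ in the time unit $\kappa\mu$ gives throughput at least $1-\epsilon$ times the optimum. For fixed $c$ and $\kappa$, this is an efficient polynomial-time approximation scheme. Exponential, Erlang and deterministic times with arbitrary means all satisfy the condition with $\kappa=2$. Buffer sizes are unrestricted.

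**Theorem 2.** *Consider buffer allocation with processing times in $[0,1]$. For $\epsilon\in(0,1)$ and $T\ge2$, there is a learning algorithm using $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(K,T)$ operations with*
$$\mathrm{Regret}(T)\le\epsilon T+O\!\left(\log K\sqrt{T\log(KT)}+(K+B)\log T\right).$$

If computation is free, the choice $\epsilon=1/T$ gives regret $\tilde O(\sqrt T+K+B)$. The next theorem shows that neither algorithm can be made polynomial in $1/\epsilon$, under standard complexity assumptions.

**Theorem 3.** *There is a constant $C$ such that it is NP-hard to find a buffer allocation with cycle time at most $(1+K^{-C})\tau^*$. This holds with unit prices, $B\le K^C$, and explicit laws on $\{1,\dots,K^C\}$ that have $\mathbb ES_i^3\le2$ and probabilities with denominators at most $K^C$.*

*Moreover, unless NP = RP, no polynomial-time learner in the setting of Theorem 2 has regret $\mathrm{poly}(K,B)\,T^{1-\alpha}$ for a constant $\alpha>0$.*

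### 1.3 Comparison to related work

Methods for buffer allocation are surveyed in [17], and joint server and buffer allocation is studied in [9]. Exact methods rely on enumeration or integer programming. The methods that scale to long lines, such as decomposition with gradient search [7] and segmentation [16], have no approximation guarantee.

Throughput is concave in the buffer sizes for exponential lines [3, 13], but this does not solve the integer problem. Pathwise comparisons identify optimal allocations in special cases [8]. Martin [11] showed that the throughput of a long line stays bounded away from zero under a tail condition. Our Lemma 2 uses his approach.

Buffer allocation is often described as NP-hard. The proofs we know of use revenue and cost functions given by an oracle, or series-parallel networks [5]. Theorem 3 applies to a plain line with the constraint $\sum_i b_i\le B$.

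On the learning side, [1] treats one convex parameter, with regret linear in the dimension of the state. Zhang et al. [18] remove convexity by eliminating policies from a grid, whose size is exponential in the number of parameters. Those two papers handle censored feedback, whereas we observe processing times. The online kanban algorithm of [14] converges under an additional smoothness condition.

Two tools below are borrowed. Combining blocks with concentration is familiar from first-passage percolation (see [2]), and the vector constructed in Lemma 6(b) comes from nonlinear Perron–Frobenius theory [6].

## 2 Monotone map formulation and some key technical results

As is standard, we regard each waiting place as a single-server station with zero processing time. A design is then a sequence of $P=K+\sum_i b_i$ *cells* with no buffers between them. Cell $p$ has $s_p\le c$ servers, and its $n$th entrant needs time $S_p(n)$. *Site* $p\in\{1,\dots,P\}$ is the exit of cell $p$, and site $0$ is the entrance of the line.

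Let $A_p(n)$ be the time of the $n$th crossing of site $p$, with $A_p(n)=0$ for $n\le0$. Let $C_p(n)$ be the time of the $n$th completion in cell $p$. Entrant $n+s_p$ must wait for the $n$th exit, so $C_p(n)$ is the $n$th smallest of
$$A_{p-1}(j)+S_p(j),\qquad 1\le j\le n+s_p-1. \tag{1}$$
A crossing requires both a finished job and a free server:
$$A_p(n)=\max\{C_p(n),\,A_{p+1}(n-s_{p+1})\}. \tag{2}$$
The first term is omitted for $p=0$ and the second for $p=P$. The times $A_p(n)$ are nondecreasing in $n$, and
$$A_{p-1}(n)\le C_p(n)\le A_p(n)\le A_{p-1}(n+s_p). \tag{3}$$

Put $\rho_p=\sum_{q=1}^p(2s_q-1)$, and compute $A_p(n)$ at *step* $2n+\rho_p$. Its two newest inputs, $A_{p-1}(n+s_p-1)$ and $A_{p+1}(n-s_{p+1})$, are then computed exactly one step earlier. This suggests the following state.

**Definition 1 (step map).** A state $h$ has a real coordinate $x_p$ at each site $p$ and, for $p\ge1$, a *pool* of $s_p-1$ further real coordinates. In step $t$, every site $p\equiv t\pmod2$ does the following.

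1. It draws a fresh processing time $S$ for cell $p$ and adds $x_{p-1}+S$ to its pool.
2. It removes the smallest pool entry $z$ and stores the rest in sorted order.
3. It sets $x_p=\max\{z,x_{p+1}\}$.

Site $0$ only sets $x_0=x_1$, and site $P$ sets $x_P=z$.

Fix an even $t_0\ge\rho_P+2$. From step $t_0$ on, the line follows this map, with $x_p=A_p(n)$ and the pool holding the $s_p-1$ largest numbers in (1). Indeed, each new number in (1) is at least the previous completion time by (3), so the entry removed is $C_p(n)$.

The step map is monotone and commutes with adding a constant to all coordinates. Each output depends only on sites within distance one. Consequently, for any composition $F$ of $r$ steps and any coordinate $v$,
$$F(h)_v-F(h')_v\le\max\{h_u-h'_u:\ u\text{ is within }r\text{ sites of }v\}. \tag{4}$$

The next lemma plays the role of the bias bound in [1].

**Lemma 1 (bounded transient).** *The ratio $\mathbb EA_p(n)/n$ has a limit $\tau$ that does not depend on $p$. With $Q=\sum_ps_p$, we have $\mathbb EA_P(n)\le(n+Q)\tau$.*

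*Proof.* Let $A'$ describe an initially empty line with processing times $S_p(k+\cdot)$. Induction over the steps gives
$$A_p(k+j)\ge A_0(k+1)+A'_p(j)\qquad(j\ge1).$$
For the first term in (2), note that $C_p$ is the $s_p$th largest number in (1), and deleting the first $k$ numbers cannot increase it. For a second term with nonpositive index in $A'$, use $A_p(k+j)\ge A_0(k+1)$.

Thus $\mathbb EA_0(k+1)$ is superadditive in $k$, and $\mathbb EA_0(k+1)/k$ tends to its supremum $\tau$. Both claims follow from $A_0(n)\le A_p(n)\le A_0(n+Q)$. ∎

### 2.1 Stability under changes of distribution

**Lemma 2 (perturbation).** *Suppose each $F_i$ can be coupled with a law $F'_i$ so that $\Pr(|S_i-S'_i|>y)\le q(y)\le1$ for all $y\ge0$. Then every design satisfies*
$$|\tau-\tau'|\le10\int_0^\infty\sqrt{q(y)}\,dy.$$

*Proof.* Assume the integral is finite, and run the two lines with coupled processing times. Let $e_t(p)$ be the largest absolute difference between their coordinates at site $p$ after step $t$. Then
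$$e_t(p)\le\max_{|p'-p|\le1}e_{t-1}(p')+Y_t(p),$$
where $Y_t(p)$ is the absolute difference of the processing times drawn there, or zero if none is drawn. So $e_{t_0+t}(P)$ is at most $\max_p e_{t_0}(p)$ plus the largest sum of $Y$ along a path that moves at most one site per step.

That sum is at most $\int_0^\infty N_t(y)\,dy$, where $N_t(y)$ is the largest number of points with $Y>y$ on such a path. By Lemma 8 in the appendix,
$$\mathbb EN_t(y)/t\le\min\{5\sqrt{q(y)}+P/t,\ (P+1)q(y)\}.$$
Apply dominated convergence, and recall that each job takes two steps. ∎

Comparing with zero processing times shows that $\tau\le30$ for every design when all $\mathbb ES_i^3\le1$.

**Lemma 3 (uniform estimation).** *Suppose $\mathbb ES_i^3\le1$ for all $i$. Let $1/\eta$ be an integer and $M=\eta^{-2}$. Take $\lceil\eta^{-15}\ln(4K/\delta)\rceil$ samples from each $F_i$, cap them at $M$, and round them down to multiples of $\eta$. Let $\hat\tau$ denote cycle time under the resulting empirical laws. With probability at least $1-\delta$, all designs satisfy $|\tau-\hat\tau|\le40\eta$.*

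*Proof.* For capping and rounding, apply Lemma 2 with $q(y)=1$ for $y<\eta$ and $q(y)=(M+y)^{-3}$ otherwise. The change is at most $10(\eta+2/\sqrt M)=30\eta$.

The rounded laws have at most $\eta^{-3}+1$ atoms. Apply Hoeffding's inequality with a union bound over stations and sets of atoms. With probability at least $1-\delta$, every empirical law is within total variation distance $\eta^6$ of its rounded law. Lemma 2 with $q=\eta^6$ on $[0,M]$ bounds the further change by $10\eta$. ∎

### 2.2 Concentration around the mean map

For the rest of §2, processing times lie in $[0,M]$. Fix an integer $m\ge4c$. Write $u\sim v$ if the coordinates $u,v$ belong to the same or adjacent sites.

**Definition 2 (block map and mean map).** Let $F$ be the composition of $2m$ random steps, starting with an odd step. Define
$$G(h)_v=\max\Big\{F(h)_v,\ \max_{u\sim v}h_u-M\Big\},\qquad\Phi(h)=\mathbb E\,G(h).$$

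Both maps are monotone, commute with adding constants, and satisfy (4) with $r=2m$. The extra maximum will keep neighboring coordinates of a certificate close. It has no effect on the real line.

**Lemma 4.** *Let $H_j$ be the state of the line after step $t_0+2mj$. Then $H_j=G_j(H_{j-1})$ for independent copies $G_j$ of $G$. Also, $\mathbb EH_j(v)/(jm)\to\tau$ for every coordinate $v$.*

*Proof.* Suppose site $p$ currently holds $x_p=A_p(n_p)$. By (1) and (3), all its coordinates lie in
$$[A_p(n_p-c),\ A_p(n_p+c)+M].$$
With Lemma 1, this proves the limit.

If $|p-p'|\le1$, then $|n_p-n_{p'}|\le c$. So by (3), each coordinate at $p'$ is at most $A_p(n_p+3c)+M$. After $2m$ more steps, each coordinate at $p$ is at least $A_p(n_p+m-c)\ge A_p(n_p+3c)$. Hence $G$ agrees with $F$ along the trajectory. ∎

**Lemma 5 (concentration).** *Let $d=c(4m+1)$. For every design, every vector $h$ and every coordinate $v$,*
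$$\limsup_{j\to\infty}\left|\frac{\Phi^j(h)_v}{jm}-\tau\right|\le M\sqrt{\frac{\ln d}{m}}.$$

*Proof.* Put $h_j=\Phi^j(h)$ and $\xi_j=G_j(h_{j-1})-h_j$. The $h_j$ are deterministic, so the vectors $\xi_j$ are independent and centered.

Changing all the processing times of one step changes each output of $G_j$ by at most $M$, by (4). There are $2m$ steps, so the bounded differences inequality gives
$$\mathbb E\,e^{\theta\xi_j(v)}\le e^{\theta^2mM^2/4}\qquad(\theta\in\mathbb R). \tag{5}$$

Let $\mathcal N(v)$ be the set of coordinates within $2m$ sites of $v$, so that $|\mathcal N(v)|\le d$. By (4) and Lemma 4,
$$(H_j-h_j)_v\le\max_{u\in\mathcal N(v)}(H_{j-1}-h_{j-1})_u+\xi_j(v).$$
The reverse inequality holds with a minimum in place of the maximum. Iterating both,
$$\|H_j-h_j\|_\infty\le\|H_0-h\|_\infty+\max\Big|\sum_{i=1}^j\xi_i(v_i)\Big|,$$
where the maximum is over sequences with $v_{i-1}\in\mathcal N(v_i)$.

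If the state has $V$ coordinates, there are at most $Vd^j$ such sequences. By (5), each sum is sub-Gaussian with variance proxy $jmM^2/2$. The expected maximum is therefore at most $M\sqrt{jm\ln(2Vd^j)}$. Divide by $jm$ and use Lemma 4. ∎

The length of the line entered only through $V$ and $H_0$, and both disappear in the limit.

### 2.3 Local certificates

A *$\lambda$-certificate* for a design is an integer vector $h$ with $\Phi(h)\le h+m\lambda$ in every coordinate.

**Lemma 6 (certificates).** *Suppose that*
$$m\ge4c,\qquad m>1/\eta,\qquad M^2\ln\big(c(4m+1)\big)\le\eta^2m. \tag{6}$$

*(a) If a design has a $\lambda$-certificate, then $\tau\le\lambda+\eta$.*

*(b) If $\lambda\ge\tau+2\eta$, then the design has a $\lambda$-certificate.*

*(c) Every $\lambda$-certificate satisfies $|h_u-h_v|\le m\lambda+M$ whenever $u\sim v$.*

*Proof.* (a) Iterating gives $\Phi^j(h)\le h+jm\lambda$. Apply Lemma 5.

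(b) Let $r=m\lambda-1$, so that $r>m(\tau+\eta)$. By Lemma 5, $\Phi^j(0)\le jr$ for some $j\ge1$. Define the coordinatewise minimum
$$g=\min_{0\le i<j}\big(\Phi^i(0)-ir\big).$$
By monotonicity,
$$\Phi(g)\le r+\min_{1\le i\le j}\big(\Phi^i(0)-ir\big)\le r+g,$$
because the term $i=j$ is at most the term $i=0$. For $h=\lceil g\rceil$ we get $\Phi(h)\le\Phi(g)+1\le h+m\lambda$.

(c) We have $h_u-M\le\Phi(h)_v\le h_v+m\lambda$, and likewise with $u$ and $v$ exchanged. ∎

## 3 Algorithm design

**Challenges and main ideas.** There are exponentially many designs, and the cycle time of each depends on the whole line. We avoid evaluating them by searching for a design and its certificate together. The certificate inequality at one site involves only $4m+1$ sites. Since $\Phi$ commutes with adding constants, it involves only the differences between nearby coordinates. By Lemma 6(c), these take boundedly many values. Unlimited buffers cause no difficulty, because the search adds one waiting place at a time.

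**Algorithm description.** Fix $\lambda$. We encode a design and an integer vector $h$ by a word with one letter per site. The letter of site $p$ records:

- the parity of $p$;
- its kind: the entrance, station $i$ with a given number of servers, or a place after station $i$;
- for $p\ge1$, its coordinates minus $x_{p-1}$, each an integer of absolute value at most $m\lambda+M$.

The word is padded with blanks at both ends. It is well formed if parities alternate from an even entrance and the kinds follow the order of the line, ending with station $K$. These are conditions on adjacent letters.

Define a directed graph $\mathcal G_\lambda$ as follows. Its nodes are the well-formed windows of $4m+1$ letters whose central letter is a site at which all the certificate inequalities hold. An arc joins two windows if the second is a shift of the first by one letter. A node costs the price of its central cell, and the entrance is free. Sources are centered at the entrance, and sinks at station $K$.

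**Algorithm 1 (line design)**

1. Set $\eta=1/\lceil84/\epsilon\rceil$ and $M=\eta^{-2}$. Let $m$ be the least integer satisfying (6).
2. Form the empirical laws of Lemma 3. If the $F_i$ are explicit, cap and round them directly.
3. For each $\lambda\in\{\eta,2\eta,\dots,31\}$, build $\mathcal G_\lambda$ for these laws. If it has a source-to-sink path, list the design $\sigma_\lambda$ encoded by a cheapest one.
4. Return the affordable $\sigma_\lambda$ with the least $\lambda$. If there is none, return the cheapest design.

## 4 Analysis: Proof of Theorem 1

Source-to-sink paths in $\mathcal G_\lambda$ correspond to designs with a $\lambda$-certificate, normalized by $x_0=0$. Indeed, a path spells a well-formed word whose differences determine $h$, and every site is the center of a checked window. Conversely, every certificate can be encoded, by Lemma 6(c). The cost of the path is the cost of the design.

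Work on the event of Lemma 3, and take any design $\sigma$. Since $\tau(\sigma)\le30$, the grid contains a value
$$\lambda\in[\tau(\sigma)+42\eta,\ \tau(\sigma)+43\eta].$$
Then $\lambda\ge\hat\tau(\sigma)+2\eta$, so $\sigma$ has a $\lambda$-certificate by Lemma 6(b). Hence $\sigma_\lambda$ exists and costs no more than $\sigma$. By Lemmas 3 and 6(a), every listed $\sigma_{\lambda'}$ with $\lambda'\le\lambda$ satisfies
$$\tau(\sigma_{\lambda'})\le\lambda'+41\eta\le\tau(\sigma)+84\eta\le\tau(\sigma)+\epsilon.$$
This proves the claim about the list. Taking $\sigma$ optimal proves the claim about the returned design.

For the running time, note that $m=\mathrm{poly}(c/\epsilon)$. Once the station index at the center of a window is fixed, each successive letter has $2^{\mathrm{poly}(c/\epsilon)}$ choices. So each graph has $K\,2^{\mathrm{poly}(c/\epsilon)}$ nodes and arcs. Checking a node requires an expectation over $O(m^2)$ processing times, each with at most $\eta^{-3}+1$ values, and we compute it exactly by enumeration. Dijkstra's algorithm gives the stated bound. ∎

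## 5 Regret analysis: Proof of Theorem 2

With single servers, (2) becomes
$$A_p(n)=\max\{A_{p-1}(n)+S_p(n),\ A_{p+1}(n-1)\}.$$
Thus $A_P(n)$ is the weight of a longest path ending at $(P,n)$. The graph has *forward* arcs $(p-1,j)\to(p,j)$ of weight $S_p(j)$, and *backward* arcs $(p+1,j-1)\to(p,j)$ of weight zero. Later jobs do not affect earlier ones, so $A_P(n)$ is also the duration of a batch of $n$ jobs.

Lemma 2 would give an estimation error of order $n^{-1/4}$ from $n$ samples. The path representation gives a sharper bound. Write $\bar F(y)=\Pr(S>y)$.

**Lemma 7 (sensitivity).** *Let $F_i,F'_i$ be laws on $[0,1]$ with $\big|\bar F_i(y)^{1/2}-\bar F'_i(y)^{1/2}\big|\le\zeta$ for all $i$ and $y$. Then every buffer allocation satisfies*
$$|\tau-\tau'|\le2\zeta\,(1+20\lceil\log_2K\rceil).$$

*Proof.* For $a\in[0,1]$, give station $i$ the survival function $r_i^2$, where
$$r_i=(1-a)\bar F_i^{1/2}+a(\bar F_i')^{1/2}.$$
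Then $|\partial_a r_i^2|\le2\zeta r_i$.

As a function of the weight $S_e$ of one forward arc $e$, the value $A_P(n)$ is a constant plus $(S_e-\theta_e)^+$, where $\theta_e$ depends only on the other weights. If $S_e>\theta_e$, every longest path uses $e$. Write $r_e=r_i$ for an arc at station $i$. Differentiating one law at a time gives
$$\begin{aligned}
|\partial_a\mathbb EA_P(n)|&\le2\zeta\int_0^1\sum_er_e(y)\Pr(\theta_e<y)\,dy\\
&=2\zeta\int_0^1\mathbb E\sum_e\frac{\mathbf 1\{S_e>y>\theta_e\}}{r_e(y)}\,dy\\
&\le2\zeta\int_0^1\mathbb E\max_{\text{paths }\pi}\sum_{e\in\pi}\frac{\mathbf 1\{S_e>y\}}{r_e(y)}\,dy,
\end{aligned}$$
where terms with $r_e(y)=0$ are omitted.

Fix $y$. Stations with $r_i(y)\le1/K$ contribute at most $n$ in expectation, even when all their arcs are counted. Split the others into $\lceil\log_2K\rceil$ classes with $r_i(y)\in(2^{-j-1},2^{-j}]$. A path takes at most $2n+P$ steps. By Lemma 8, class $j$ contributes at most
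$$2^{j+1}\big(5(2n+P)2^{-j}+P\big)=20n+O(KP).$$
Integrate over $y$ and $a$, divide by $n$, and let $n\to\infty$. ∎

The learner first runs one job under any affordable allocation. After $n$ jobs, it applies the deterministic form of Algorithm 1 to the empirical laws. It then runs a batch of $\min\{n,T-n\}$ jobs under the resulting allocation $\sigma_n$.

By (9) in the appendix, with probability at least $1-1/T$ the empirical laws satisfy the hypothesis of Lemma 7 with $\zeta=O(\sqrt{\log(KT)/n})$. All cycle times are at most $1$, since a path has at most $n+P$ forward arcs. Hence
$$\mathbb E\tau(\sigma_n)-\tau^*\le\epsilon+O\!\left(\log K\sqrt{\log(KT)/n}\right)+1/T.$$
By Lemma 1, a batch of $n'$ jobs takes expected time at most $n'\tau(\sigma_n)+K+B$. Summing over $n=1,2,4,\dots$ proves the theorem. ∎

## 6 Hardness: Proof of Theorem 3

Every station will have processing time $1$, apart from rare breakdowns. Ties between competing longest paths will enforce linear equations on the buffer sizes. In this section, $O^*(\cdot)$ hides a fixed polynomial in $K$. We use a small parameter $\gamma$, where $1/\gamma$ is a sufficiently large power of $K$, and we put $\beta=\gamma^9$.

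**Step 1: the source problem.** Positive 1-in-3 SAT is NP-complete [15]. Given an instance, arrange the inner stations $2,\dots,K-1$ in four consecutive groups. Each group has one station for each Boolean variable, and one dummy. Station $v$ carries an integer unknown $y_v\in[0,u_v]$, where $u_v=0$ for dummies and $u_v=1$ otherwise.

Write $x^{(1)},\dots,x^{(4)}$ for the four unknowns of a variable $x$. For every variable, impose
$$x^{(1)}-x^{(3)}=0,\qquad-x^{(3)}+x^{(4)}=0,\qquad-x^{(2)}-x^{(3)}=-1.$$
For every clause $\{x_1,x_2,x_3\}$, impose $x_1^{(1)}-x_2^{(2)}+x_3^{(4)}=0$. The solutions correspond exactly to the satisfying assignments. After filling in dummies, each equation has the form
$$y_i-y_j-y_k+y_l=r,\qquad i<j<k<l,\quad r\in\{0,-1\}. \tag{7}$$

**Step 2: rare breakdowns.** A breakdown *type* $e$ has a station, a length $\ell_e\le B$ and a frequency $q_e$, with $\sum_eq_e=1$. A job at that station takes time $1+\ell_e$ with probability $\beta q_e$. Let $z_v$ be the number of places before station $v$.

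The *payoff* of a sequence of breakdowns is their total length minus their *ascent*. The ascent is the sum of $(z_{v'}-z_v)^+$ over consecutive stations $v,v'$ in the sequence. List the breakdowns of the first $n$ jobs in order of job and then station, and let $W_n$ be the best payoff of a subsequence. By the triangle inequality, inserting or deleting one breakdown changes $W_n$ by at most $B$.

The weight of a path equals its number of forward arcs, minus those across places, plus the breakdown lengths it collects. Hence $A_P(n)\le n+W_n+P$.

Conversely, breakdowns more than $P$ jobs apart can be collected at the cost of exactly their ascent. The path moves directly to the next station and then alternates forward and backward arcs across it. So $A_P(n)\ge n+W_n-O(P)$, up to a loss of $B$ for each breakdown within $P$ jobs of another. The expected loss per job is $O^*(\beta^2)$. At the same cost, we may couple with a model in which each job has at most one breakdown, so that successive types are independent.

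We use two *anchor* types of length $B$, one at station $1$ and one at station $K$. If the other types have total frequency $\bar q$, the anchors have frequencies $(1-\bar q)/3$ and $2(1-\bar q)/3$ respectively. Increasing $z_K$ cannot increase $W_n$, so we may assume $z_K=B$.

Including an anchor never lowers a payoff. The anchors therefore split the sequence into *runs*. A run $\omega$ consists of two anchors and the non-anchor breakdowns between them. Let $\Gamma_\omega(z)$ be its best payoff when both anchors are included, without counting their lengths. Then
$$\tau=1+\beta\big[(1-\bar q)B+(1-\bar q)^2U(z)\big]+O^*(\beta^2),\qquad U(z)=\sum_\omega\pi_\omega q_\omega\Gamma_\omega(z). \tag{8}$$
Here $q_\omega$ is the product of the non-anchor frequencies in the run. The factor $\pi_\omega$ is $1/9$ for two left anchors, $4/9$ for two right anchors, and $2/9$ otherwise.

**Step 3: the remaining types.** Write $z_v=\bar z_v+y_v$ for the inner stations. We will choose integer parameters
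$$\bar z_v\in[4vR,(4v+1)R],\qquad B\in[20KR,(20K+1)R],$$
where $R$ is polynomial in $K$. We also choose a separate parameter $g\in[R,2R]$ for each equation and for each inner station. The types are as follows.

| Type | Station | Length | Frequency |
|---|---|---|---|
| long | each inner $v$ | $B$ | $p_v$ |
| filler | each inner $v$ | $\bar z_v+g$ | $6\gamma^2$ |
| first of equation (7) | $l$ | $\bar z_l-\bar z_k+g$ | $\gamma^2$ |
| second of equation (7) | $i$ | $\bar z_j-\bar z_i+g-r$ | $\gamma^2$ |
| two pins | each inner $v$ | $\bar z_v$ and $\bar z_v+u_v$ | $\gamma^7$ each |

Step 5 will choose the $p_v$, with $\gamma^2\le p_v=O^*(\gamma^2)$.

Call a run *short* if it has no pin and at most four non-anchor breakdowns. Apart from the short runs and the runs whose only non-anchor breakdown is a pin, all runs together contribute $O^*(\gamma^9)$ to $U$.

**Step 4: ties enforce the equations.** Each subsequence $I$ of a short run has a payoff $f_I(z)$. It is affine in $z$, since the order of the stations is fixed. Setting $z=\bar z$ and dropping the constants $r$ gives an integer linear form $\Lambda_I$ in the parameters $(\bar z,g,B)$. When $y$ is a 0–1 vector, $|f_I-\Lambda_I|\le9$.

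Choose the parameters so that any two distinct forms differ in value by at least $20$. This can be done one parameter at a time. There are polynomially many differences of forms, and each excludes at most $40$ values of its last parameter, so a polynomial $R$ suffices.

Call $I$ *leading* if $\Lambda_I$ has the largest value in its run. All leading subsequences of a run have the same form, and for a 0–1 vector $y$ one of them attains $\Gamma_\omega$. Let $L_\omega(z)$ be the average of their payoffs. It is affine, and $\Gamma_\omega\ge L_\omega$ for every allocation.

*If $y$ is a solution, then $\Gamma_\omega=L_\omega$ for every short run.* By (7), the two lengths belonging to an equation can be written as $z_l-z_k+g'$ and $z_j-z_i+g'$ with a common $g'$. Each filler length can be written as $z_v+g'$, with its own $g'$. Thus $f_I(z)=\Lambda_I(z,g',B)$ for all $I$, and equal forms give equal payoffs.

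*If $y$ violates (7), then some short run has $\Gamma_\omega\ge L_\omega+1/2$.* Consider the run
$$(\text{left anchor},\ \text{long at }j,\ \text{equation type at }l,\ \text{equation type at }i,\ \text{long at }k,\ \text{right anchor}).$$
Every leading subsequence contains both long breakdowns. Adding only the breakdown at $l$ gains $g-y_l+y_k$. Adding only the one at $i$ gains $g-r-y_j+y_i$. Adding both has the form $2g-(\bar z_k-\bar z_j)$, which is less than $g$, and adding neither gains $0$. So exactly two subsequences are leading, and their payoffs differ by $|y_i-y_j-y_k+y_l-r|\ge1$. This run has $\pi_\omega q_\omega\ge2\gamma^8/9$.

Finally, up to a constant, the single-pin runs at $v$ contribute at least
$$\frac{\gamma^7}{9}\big[(-y_v)^++(u_v-y_v)^+\big]=\frac{\gamma^7}{9}\big[u_v-y_v+\mathrm{dist}(y_v,[0,u_v])\big],$$
with equality when $y_v\in[0,u_v]$.

Let $L(z)$ be the sum of $\pi_\omega q_\omega L_\omega(z)$ over short runs, plus the affine parts of the pin terms. We have shown that
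$$U=L+O^*(\gamma^9)\ \text{ at solutions},\qquad U\ge L+\gamma^8/9-O^*(\gamma^9)\ \text{ at all other allocations}.$$
Every solution is a valid allocation, because its $z_v$ are increasing and less than $B$.

**Step 5: making $L$ nearly constant.** Consider the coefficient of $z_v$ in $L$, starting with the runs that have one non-anchor breakdown. The long type contributes $(4/9-1/9)p_v$. The filler contributes $-2\gamma^2/3$. The equation types and pins make nonpositive contributions. The coefficient is therefore
$$p_v/3-t_v+E_v(p),\qquad\text{with }\ 2\gamma^2/3\le t_v=O^*(\gamma^2).$$
Here $t_v$ does not depend on $p$, and $E_v$ is an explicitly computable polynomial that comes from runs with two to four breakdowns.

On the box $|p_v-3t_v|\le\gamma^2$, the map $E$ has size $O^*(\gamma^4)$ and Lipschitz constant $O^*(\gamma^2)$. So $p\mapsto3(t-E(p))$ is a contraction of the box. Iterate it three times from the center, and round to multiples of $\gamma^{10}$. This gives frequencies $p_v\ge\gamma^2$ for which every coefficient is $O^*(\gamma^{10})$. Since $B$ is polynomial in $K$, the function $L$ is then constant up to $O^*(\gamma^{10})$.

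**Step 6: conclusion.** Suppose the formula is satisfiable. By (8), every allocation that does not encode a solution has cycle time at least $\tau^*+\beta\gamma^8/20$. All numbers in the instance are polynomially bounded. For small $\gamma$ we have $\mathbb ES_i^3\le2$ and $1\le\tau^*\le2$. This proves the first assertion.

For the second, rescale the processing times into $[0,1]$, which leaves an inverse-polynomial gap $\Delta$. Splitting a path between jobs $n$ and $n+1$ shows that $\mathbb EA_P(n)$ is subadditive. Hence a batch of $n$ jobs under $\sigma$ takes expected time at least $n\tau(\sigma)$.

A learner with regret $\mathrm{poly}(K,B)T^{1-\alpha}$ has regret at most $\Delta T/2$ for some polynomial $T$. Simulate it for $T$ jobs. With probability at least $1/2$, it uses an allocation that encodes a satisfying assignment, and we can verify that assignment. Thus NP = RP. ∎

## 7 Conclusions

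For lines of bounded variability, buffer allocation has an efficient polynomial-time approximation scheme and, unless P = NP, no fully polynomial one. The scheme also allocates servers and works from samples. The certificate argument uses monotonicity, invariance under adding constants and locality, so it may apply to other systems in which convexity is unavailable.

The dependence on $\epsilon$ is far too large for direct use. The relative guarantee is also exponential in a power of the variability bound $\kappa$ and the server bound $c$. We leave open whether these last two dependences can be removed, and whether the scheme extends to holding costs on work in process.

## Appendix A: Concentration bounds

**Bounded differences [12].** Suppose a function $Z$ of $r$ independent arguments changes by at most $M$ when one argument changes. Then $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2rM^2/8}$ for every real $\theta$.

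**Relative deviations [4, Theorem 5.1].** Let $\bar F^{(n)}$ be the empirical survival function of $n$ independent samples from $F$. Applied to half-lines, the Vapnik–Chervonenkis relative deviation inequalities give, with probability at least $1-\delta$,
$$\sup_y\Big|\sqrt{\bar F(y)}-\sqrt{\bar F^{(n)}(y)}\Big|\le\sup_y\frac{|\bar F(y)-\bar F^{(n)}(y)|}{\sqrt{\max\{\bar F(y),\bar F^{(n)}(y)\}}}\le2\sqrt{\frac{\ln(8(2n+1)/\delta)}{n}}, \tag{9}$$
where $0/0=0$.

The last bound is of the greedy lattice path type used in [11]. We include a proof for completeness.

**Lemma 8.** *Mark the points of $\{0,\dots,P\}\times\{1,\dots,t\}$ independently, each with probability at most $q$. Let $N$ be the largest number of marks on a path that moves at most one site per step. Then*
$$\mathbb EN\le\min\{5t\sqrt q+P,\ (P+1)tq\}.$$

*Proof.* The second bound counts all the marks. For the first, fix $k$ times $0=t_0<t_1<\dots<t_k\le t$. The number of ways a path can occupy sites at these times is at most
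$$(P+1)\prod_{j=1}^k3(t_j-t_{j-1})\le(P+1)(3t/k)^k.$$
There are at most $(et/k)^k$ choices of times. So for every integer $k\ge\max\{1,5t\sqrt q\}$,
$$\Pr(N\ge k)\le(P+1)\big(3eqt^2/k^2\big)^k\le(P+1)3^{-k}.$$
Summing over $k$ gives $\mathbb EN\le5t\sqrt q+(P+1)/2$. ∎
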